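# How Many Iterations Does Private Evolution Need? Iterations versus Cluster Size for Noisy Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

*Private Evolution (PE)* sees private data only through noisy histograms of nearest-neighbor votes. Its original analysis models a cluster as many copies of one point. In that model, with dimension $d$ and Gaussian privacy budget $\mu\le1$, about $\sqrt d/\mu$ copies suffice. Generating more candidates then cuts the number of iterations at essentially no cost in privacy.

We show that this fails for clusters of positive radius. Locating a Gaussian cluster to within its radius in $T\le d$ iterations, starting from twice that distance, requires $\Omega\big(d/(\mu\sqrt{T\ln(ed/T)})\big)$ samples. The bound holds for every adaptive algorithm built on Gaussian-noised vote histograms with a preset noise schedule, *whatever its APIs, distance function and population size*. Conversely, $O(d/(\mu\sqrt T))$ samples suffice if candidates can be placed freely. Up to logarithmic factors, this upper bound extends to arbitrary bounded datasets of distinct points. Finally, in a high-accuracy, high-privacy limit, the optimal squared error with unlimited iterations is $8\pi/9$ times that of the Gaussian mechanism.

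## 1 Introduction

Lin et al. (2024) introduced PE to generate differentially private (DP) synthetic data from foundation model APIs. In each iteration the APIs propose candidates and every private sample votes for its nearest one. The vote counts are released with Gaussian noise. Each iteration costs a batch of API calls and, in federated use, a round of communication.

Lin et al. prove convergence when every private point has $B$ identical copies. With $L$ variations per point and privacy budget $\mu$, their theorem needs $T\approx d/\log L$ iterations and $B\approx\sqrt d/\mu$, up to logarithms. They argue by counting bits that this number of iterations is nearly optimal. They also suggest that duplicates are a reasonable model of clusters. This leaves a basic question:

> *How large must a cluster be for $T$ rounds of noisy voting to find it?*

We find that $B\approx d/(\mu\sqrt T)$. This agrees with the duplicate model at $T\approx d$ and departs from it for smaller $T$. Our contributions, all for $\mu\le1$, are:

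**(1) A lower bound (§4.1).** Finding a Gaussian cluster to within a constant multiple of its radius in $T\le d$ iterations requires
$$B=\Omega\Big(\frac{d}{\mu\sqrt{T\ln(ed/T)}}\Big).$$
In particular, clusters of size $O(\sqrt d/\mu)$ need $\Omega(d)$ iterations, even with an unbounded population.

**(2) Nearly matching algorithms (§4.2, §4.3).** With freely placed candidates, $O(d/(\mu\sqrt T))$ samples suffice to get from twice the radius of a Gaussian cluster to within its radius. So a large cluster needs only *one* iteration with $2d$ candidates, whereas duplicates need $\Omega(d/\log d)$ such iterations. Up to logarithms, the same trade-off holds for arbitrary bounded datasets of distinct points.

**(3) The exact price of voting (§4.4).** In a high-accuracy, high-privacy limit, the best voting algorithm estimates a Gaussian mean with $8\pi/9$ times the squared error of the Gaussian mechanism. Elections with three candidates attain this.

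## 2 Background and Related Work

**Privacy accounting.** Adding or removing a sample changes a vote histogram by one in $\ell_2$. Histograms with noise levels $\sigma_1,\dots,\sigma_T$ are therefore $\mu$-Gaussian DP when $\sum_t\sigma_t^{-2}\le\mu^2$ (Dong et al., 2022). The calibration in the theorem of Lin et al. corresponds to $\mu\asymp\varepsilon/\sqrt{\ln(1/\delta)}$.

**Theory of PE.** González et al. (2025) remove the duplicate assumption and prove worst-case Wasserstein convergence. McMillan et al. (2026) give rates in terms of intrinsic dimension and show that two standard selection rules can lose clusters. They also give a rule that recovers well-separated clusters from a warm start. For isotropic variations it uses $\tilde O(d)$ iterations and has error $O(d)$ times the cluster diameter. Humphries et al. (2026) observe that large populations split the vote and weaken the signal. Our lower bound shows that no selection rule or API can remove this obstacle.

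**Private mean estimation.** Fingerprinting shows that any DP algorithm needs roughly $\sqrt d/\varepsilon$ samples for our task (Kamath et al., 2019). One Gaussian mechanism nearly achieves this, so that bound says nothing about iterations. Communication lower bounds (e.g., Acharya et al., 2020) limit the number of bits per user, while our votes may be arbitrarily long. Closest in spirit, Asi et al. (2024) show that unbiased shuffle protocols need many messages per user to attain the optimal error on worst-case vectors. We treat a different model, with adaptive rounds and biased estimators, and obtain the trade-off for all $T\le d$.

**Techniques.** We condition on side information, as in Wyner and Ziv (1976). Hypercontractivity limits what correlated observers can agree on, as in work on common randomness (Guruswami and Radhakrishnan, 2016). We control data reuse through mutual information, following Russo and Zou (2016) and Bun and Steinke (2016). Asking different groups of users different questions is standard in local DP. Isolating a cluster in a random projection follows Nissim et al. (2016). Voting among the vertices of a simplex is the rounding of Frieze and Jerrum (1997).

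## 3 Locating Clusters via Votes

### 3.1 Motivation

Duplicates vote unanimously. Their count stays large as the population grows, and the identity of the winner reveals $\log L$ nats. A cluster of positive radius splits its vote, so a large population pushes its counts below the noise. On the other hand, different parts of such a cluster can answer different questions at once. The duplicate model captures neither effect.

### 3.2 Problem Formulation

**Voting algorithms.** A *voting algorithm* with $T$ iterations and budget $\mu$ fixes noise levels with $\sum_t\sigma_t^{-2}\le\mu^2$. In iteration $t$ it chooses a partition of $\mathbb R^d$ into finitely many Borel cells, using its coins and earlier observations. It then observes
$$Y_t=h_t+\mathcal N(0,\sigma_t^2I),$$
where $h_t$ counts the private samples in each cell. It has no other access to the data.

Any population, embedding and lookahead rule determine such a partition. Thresholding and selection are post-processing. The definition therefore covers PE with arbitrary APIs, which are fixed independently of the data.

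**Gaussian clusters.** The data are $B$ independent samples from $\mathcal N(\theta,I_d)$, a cluster of radius about $\sqrt d$. An algorithm *$\alpha$-locates* the cluster if the following holds whenever $\|\theta\|\le2\alpha\sqrt d$. It outputs at most $e^{d/100}$ points, and with probability at least $2/3$ one of them is within $\alpha\sqrt d$ of $\theta$. The task is thus to halve the initial distance.

### 3.3 Scope of This Work

Our lower bounds allow arbitrary partitions. Our algorithms use Euclidean nearest-neighbor votes, but they place their own candidates and process the counts in their own way. Throughout, $c,C,d_0$ are positive absolute constants that we do not optimize, and $\lesssim$ hides such constants.

## 4 Iterations versus Cluster Size

### 4.1 Lower Bound

**Theorem 1.** *Let $d\ge d_0$, $1\le T\le d$ and $0<\mu\le\min(1,\alpha)$. A voting algorithm with $T$ iterations and budget $\mu$ that $\alpha$-locates a Gaussian cluster needs*
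$$B\ \ge\ \frac{c\,d}{\max(\alpha,\alpha^2)\,\mu\sqrt{T\ln(ed/T)}}.$$

This applies to the Wasserstein objective of Lin et al. Suppose that $W_1(S_{\rm priv},S_{\rm syn})\le K\sqrt d$ with probability $3/4$ whenever $\|\theta\|\le(2K+4)\sqrt d$. The means of two datasets differ by at most their $W_1$ distance, and the mean of $S_{\rm priv}$ is within $2\sqrt d$ of $\theta$ with probability at least $11/12$. So the mean of $S_{\rm syn}$ locates the cluster with $\alpha=K+2$.

Here is the idea for $\alpha=1$ and equal noise levels $\sigma=\sqrt T/\mu$. Call a cell heavy if it gets more than about a $1/M$ share of the vote. The light counts have squared norm $O(B^2/M)$, so they convey $O(B^2/(M\sigma^2))$ nats. There are only $O(M)$ heavy cells. However, their *identities* could convey unboundedly many nats, because the population is unbounded.

To handle this, we reveal a point $W$ that is somewhat less noisy than a private sample. Given $W$, reverse hypercontractivity shows that naming a heavy cell costs $O(\ln M)$ nats. The algorithm must nevertheless gain $\Omega(d)$ nats beyond $W$. Hence
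$$d\lesssim TM\ln M+B^2\mu^2/M,$$
and we optimize over $M$. The full proof is in Appendix A.

### 4.2 Upper Bound for Gaussian Clusters

**Theorem 2.** *Let $d\ge d_0$, $1\le T\le d$ and $0<\mu\le\alpha\le1$. If $B\ge Cd/(\alpha\mu\sqrt T)$, then some non-adaptive voting algorithm with $T$ iterations and budget $\mu$ $\alpha$-locates a Gaussian cluster. It uses $2\lceil d/T\rceil$ candidates per iteration and outputs one point.*

The candidates come in close pairs along a line. The pairs divide the cluster into slabs, and each slab reports on a different coordinate (Appendix B).

Theorems 1 and 2 differ by a factor $O(\sqrt{\ln(ed/T)})$. The logarithm cannot be removed from Theorem 1 in general (Appendix D).

### 4.3 Upper Bound for Arbitrary Data

**Theorem 3.** *Let $n\ge2$, $0<\zeta\le r\le D$, $\mu\le1$ and $\Lambda=\ln(enD/\zeta)$. Suppose that*
$$C\Lambda^2\le T\le d\qquad\text{and}\qquad B\ge \frac{C\Lambda^4d}{\mu\sqrt T}.$$
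*There is a voting algorithm with $T$ iterations and budget $\mu$ that outputs at most $8n/B$ points and has the following guarantee. Take any $n$ points of norm at most $D$ with pairwise distances at least $\zeta$. Take any $y$ that is within $r$ of at least $B$ of them. With probability at least $3/4$, some output is within $O(r\ln n)$ of $y$.*

*Each iteration is a Euclidean nearest-neighbor vote among $O(n\Lambda^2)$ candidates in $\mathbb R^{d+1}$, with the data padded by a zero coordinate.*

The algorithm first cuts the data into groups of about $\sigma$ points. Each group then compares its own pair of random variations of the current estimate (Appendix C). Neither separation between clusters nor a warm start is needed.

A Gaussian cluster of size at most $e^{cd}$ meets the hypotheses with high probability, with $r=2\sqrt d$ and $\zeta=1$. Theorem 1 with $\alpha=O(\ln n)$ therefore shows that the cluster size is optimal up to powers of $\Lambda$.

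### 4.4 Unlimited Iterations

**Theorem 4.** *Let $d\to\infty$ through even integers and put $\alpha=\sqrt d/(B\mu)$. Suppose that $\alpha\ln^2d\to0$ and $\mu/\alpha\to0$. Consider Gaussian clusters with $\|\theta\|\le\alpha\sqrt d\ln d$. Among voting algorithms with budget $\mu$ and any number of iterations, the minimax value of $\mathbb E\|\hat\theta-\theta\|^2/d$ is*
$$\big(8\pi/9+o(1)\big)\,\alpha^2 .$$
*It is attained by $d/2$ iterations with three candidates each. The Gaussian mechanism on the clipped mean, with the same budget, attains $(1+o(1))\alpha^2$.*

The proof is in Appendix D. Its lower bound uses the propeller inequality. This was conjectured by Khot and Naor (2009), proved in $\mathbb R^3$ by Heilman et al. (2013), and proved in all dimensions in a recent preprint (OpenAI, 2026). Theorems 1–3 do not depend on it.

## 5 Limitations and Future Work

**Lower bounds.** (1) A gap of $\sqrt{\ln(ed/T)}$ remains at constant $\alpha$. (2) We do not treat $\mu>\min(1,\alpha)$, and we do not determine the dependence on large $\alpha$. (3) Soft votes, subsampling and non-Gaussian noise lie outside the model.

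**Algorithms.** Our upper bounds show what the voting step permits. Whether a particular foundation model can supply equally useful candidates is a separate question.

## References

- Acharya, Canonne, Sun, Tyagi (2020). Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.
- Asi, Feldman, Nelson, Nguyen, Talwar, Zhou (2024). Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201.
- Bergmans (1974). A simple converse for broadcast channels with additive white Gaussian noise. *IEEE Trans. Inf. Theory*.
- Borell (1982). Positivity improving operators and hypercontractivity. *Math. Z.*
- Bun, Steinke (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Dong, Roth, Su (2022). Gaussian differential privacy. *JRSS B*.
- Frieze, Jerrum (1997). Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*.
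- González, Fanti, Ramdas (2025). Private Evolution converges. arXiv:2506.08312.
- Guruswami, Radhakrishnan (2016). Tight bounds for communication-assisted agreement distillation. *CCC*.
- Heilman, Jagannath, Naor (2013). Solution of the propeller conjecture in $\mathbb R^3$. *Discrete Comput. Geom.*
- Humphries, Lin, Yekhanin (2026). PE-means: Improved differentially private k-means clustering through Private Evolution. arXiv:2606.00342.
- Kamath, Li, Singhal, Ullman (2019). Privately learning high-dimensional distributions. *COLT*.
- Khot, Naor (2009). Approximate kernel clustering. *Mathematika*.
- Lin, Gopi, Kulkarni, Nori, Yekhanin (2024). Differentially private synthetic data via foundation model APIs 1: Images. *ICLR*; arXiv:2305.15560.
- McMillan, Talwar, Zhou (2026). Understanding Private Evolution as learning-augmented clustering. arXiv:2609.36678.
- Nelson (1973). The free Markoff field. *J. Funct. Anal.*
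- Nissim, Stemmer, Vadhan (2016). Locating a small cluster privately. *PODS*.
- OpenAI (2026). The Gaussian propeller bound in every dimension. Preprint, github.com/openai/math.
- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Wyner, Ziv (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*.

## A Proof of Theorem 1

Let $X=(X_1,\dots,X_B)$ be the data, and assume $\mu\le1$. The transcript $\Pi$ consists of all coins, including those of the APIs, and $Y_1,\dots,Y_T$. Draw $\theta\sim\mathcal N(0,v^2I)$. For $0<a\le1/2$ put
$$W=\theta+aG,$$
where $G\sim\mathcal N(0,I)$ is independent of $(\theta,X,\Pi)$.

When discussing one iteration we drop the index $t$. For a cell $A_i$ define
$$p_i=\mathcal N(\theta,I)(A_i),\qquad q_i=\mathcal N\big(W,(1-a^2)I\big)(A_i).$$
Then $\mathbb E_Gq_i=p_i$. Gaussian hypercontractivity (Nelson, 1973) and reverse hypercontractivity (Borell, 1982), applied to the indicator of $A_i-\theta$, state that
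$$\mathbb E_Gq_i^2\le p_i^{2/(1+a^2)},\qquad \mathbb E_G\ln q_i\ge\frac{\ln p_i}{1-a^2}.\tag{1}$$

### A.1 The information needed

**Lemma 1.** *If $I(\theta;\Pi)\ge\frac d2\ln(v^2/s^2)$, then*
$$I(\theta;\Pi\mid W)\ge\frac d2\ln\frac{1+a^2/s^2}{1+a^2/v^2}.$$

*Proof.* Let $\mathsf h$ denote differential entropy. Write $\mathsf h(\theta\mid\Pi)=\frac d2\ln(2\pi e s_0^2)$, so that $s_0\le s$. The conditional entropy power inequality (Bergmans, 1974) gives $\mathsf h(W\mid\Pi)\ge\frac d2\ln(2\pi e(s_0^2+a^2))$. Substitute both into $I(\theta;\Pi\mid W)=I(\theta;\Pi)-I(W;\Pi)$, which holds because $W$ and $\Pi$ are independent given $\theta$. ∎

### A.2 Reusing the data

The partition depends on earlier votes by the same samples, so $h$ need not be multinomial. The next lemma controls this.

Fix $M\ge1$ and let $m=\lceil4B/M\rceil$. Call cell $i$ *heavy* if $p_i>1/M$ or $h_i>m$, and *light* otherwise. There are at most $2M$ heavy cells. Define the norm
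$$\|x\|_*^2=\sum_{\rm light}x_i^2+\frac1M\Big(\sum_{\rm heavy}|x_i|\Big)^2,$$
and put $Z=\sum_{\rm heavy}\ln_+\frac1{Mp_i}$, where $\ln_+=\max(\ln,0)$.

**Lemma 2.** *For each $\theta$ and each iteration,*
$$\mathbb E\|h-Bp\|_*^2\le18B+24B^2\mu^2/M\qquad\text{and}\qquad\mathbb EZ\le M/2.$$

*Proof.* Condition on $\theta$ throughout.

**Step 1: Reducing to a fixed partition.** Replacing one sample moves each histogram by at most $\sqrt2$. The KL divergence between the two transcripts is thus at most $\mu^2$. By independence and convexity,
$$I(X;\Pi)\le\sum_jI(X_j;\Pi\mid X_{-j})\le B\mu^2.$$
Let $F$ be a function of the data and the partition. The Donsker–Varadhan inequality gives
$$\mathbb Ee^F\le e^K\text{ for every fixed partition}\ \Longrightarrow\ \mathbb EF\le K+B\mu^2\text{ for the adaptive one}.\tag{2}$$

**Step 2: The counts.** Fix a partition. Let $\xi=h-Bp$ and $m_i=\lceil4B\max(p_i,1/M)\rceil\ge m$. Independently for each $i$, let $u_i$ be an average of $m_i$ independent random signs. Since $|u_i|\le1$,
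$$\mathbb E_Xe^{\langle u,\xi\rangle}\le\exp\Big(B\sum_ip_i(e^{u_i}-1-u_i)\Big)\le\exp\Big(B\sum_ip_iu_i^2\Big).$$
Each $u_i$ is sub-Gaussian with variance proxy $1/m_i$. For $0\le s\le m_i/4$ this gives $\mathbb Ee^{su_i^2}\le(1-2s/m_i)^{-1/2}\le e^{2s/m_i}$. Averaging over $u$, we obtain
$$\mathbb E_X\prod_i\cosh(\xi_i/m_i)^{m_i}\le e^{2B/m}.$$

We have $\ln\cosh y\ge y^2/(2+2|y|)$, since $\tanh y\ge y/(1+y)$ for $y\ge0$. By (2), for the adaptive partition,
$$V=\sum_i\frac{\xi_i^2}{m_i+|\xi_i|}\qquad\text{satisfies}\qquad\mathbb EV\le\frac{4B}m+2B\mu^2.$$

Each light cell has $m_i+|\xi_i|\le2m$. The cells with $p_i>1/M$ have $\sum m_i\le4B+M$, and the other heavy cells have $\sum m_i\le B$. Also $\sum_i|\xi_i|\le2B$. Hence
$$\sum_{\rm heavy}(m_i+|\xi_i|)\le7B+M\le3mM.$$
Cauchy–Schwarz on the heavy cells now gives $\|\xi\|_*^2\le3mV$. The first claim follows from $m\le4B/M+1$ and $\mu\le1$.

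**Step 3: Unlikely heavy cells.** Fix a partition and a set $S$ of cells. A union bound over disjoint groups of $m+1$ samples gives
$$\Pr[h_i>m\text{ for all }i\in S]\le\prod_{i\in S}\frac{(Bp_i)^{m+1}}{(m+1)!}.$$
Cells with $p_i=0$ are almost surely empty and can be ignored. We have $e^{mZ}\le\prod_i\big(1+\mathbf 1[h_i>m](Mp_i)^{-m}\big)$. Expanding the product,
$$\mathbb Ee^{mZ}\le\prod_i\Big(1+Bp_i\frac{(B/M)^m}{(m+1)!}\Big)\le e^B,$$
because $(B/M)^m\le(m/4)^m\le m!$. By (2), $\mathbb EZ\le2B/m\le M/2$. ∎

### A.3 The information gained

Let $Q_t$ be any distribution determined by $W$ and the history before $Y_t$. The chain rule and convexity of KL divergence give
$$I(\theta;\Pi\mid W)\le\sum_t\mathbb E\,\mathrm{KL}\big(\mathcal N(h_t,\sigma_t^2I)\,\big\|\,Q_t\big).\tag{3}$$

First take $Q_t=\mathcal N(Bq,\sigma_t^2I)$. Apply Lemma 2 with $M=1$, for which all cells are light. Since $\mathbb E_Gq=p$,
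$$I(\theta;\Pi\mid W)\le\frac{\mu^2}2\Big(18B+24B^2\mu^2+B^2\sup\sum_i\operatorname{Var}_Gq_i\Big).\tag{4}$$
The supremum is over partitions. It is at most $a^2$, since $\operatorname{Var}_Gq_i\le a^2p_i$ by the Hermite expansion.

When $T$ is small there is a better choice of $Q_t$.

**Lemma 3.** *Let $M\ge4$, $\mu\le2a$ and $b=\min(1,a^2\ln M)$. Then*
$$I(\theta;\Pi\mid W)\le7TM(1+a^2\ln M)+18B\mu^2+166\,bB^2\mu^2/M.$$

*Proof.* Consider one iteration. Note that the set of heavy cells does not depend on $G$.

**Step 1: Predicting the shares.** Put $\tilde q=q$ if $a^2\ln M\le1$, and $\tilde q=0$ otherwise. We claim that
$$\mathbb E_G\|p-\tilde q\|_*^2\le70b/M.\tag{5}$$
In the second case $b=1$ and $\|p\|_*^2\le2/M$, so (5) holds.

In the first case, (1) gives $\operatorname{Var}_Gq_i\le p_i\varphi(p_i)$, where $\varphi(x)=x(x^{-2a^2}-1)$. For $x\ge1/M$ we have $\varphi(x)\le x(e^{2b}-1)\le7bx$. Moreover, $\varphi$ increases on $[0,1/4]$, because $(1-s)4^s\ge1$ for $s=2a^2\le1/2$. Therefore
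$$\operatorname{Var}_Gq_i\le7b\,p_i\max(p_i,1/M).$$
The light cells contribute at most $7b/M$ to (5). Since $\sum_{\rm heavy}\max(p_i,1/M)\le3$, Minkowski's inequality bounds the heavy contribution by $63b/M$.

**Step 2: Choosing $Q$.** Let $\lambda_i=\frac12\min(1,Mq_i)$. Under $Q$ the coordinates are independent, with
$$\frac{Y_i-B\tilde q_i}\sigma\sim(1-\lambda_i)\,\mathcal N(0,1)+\lambda_i\,\mathrm{Cauchy}(0,1).$$
This distribution depends only on $W$ and the partition.

Put $\Delta=(h-B\tilde q)/\sigma$. Keeping only the Gaussian component bounds the divergence in coordinate $i$ by $\Delta_i^2/2+2\lambda_i$. Keeping only the Cauchy component and using Jensen's inequality bounds it by
$$\ln\frac1{\lambda_i}+\ln\frac{\pi}{\sqrt{2\pi e}}+\ln(2+\Delta_i^2)\le\ln\frac1{\lambda_i}+1+|\Delta_i|.$$
Use the first bound for light cells and the second for heavy cells. Since $\sum_i2\lambda_i\le M$ and $x\le M/2+x^2/(2M)$,
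$$\mathrm{KL}\le\tfrac12\|\Delta\|_*^2+\tfrac72M+\sum_{\rm heavy}\ln\frac1{\lambda_i}.\tag{6}$$

**Step 3: Naming the heavy cells.** By (1) and $\ln_+x\le x/e$,
$$\mathbb E_G\ln_+\frac{p_i}{q_i}=\mathbb E_G\ln\frac{p_i}{q_i}+\mathbb E_G\ln_+\frac{q_i}{p_i}\le\frac43a^2\ln\frac1{p_i}+\frac1e.$$
Also $\ln(1/\lambda_i)\le\ln2+\ln_+(p_i/q_i)+\ln_+\frac1{Mp_i}$. Together these give
$$\mathbb E_G\ln\frac1{\lambda_i}\le\ln2+\frac1e+\frac43a^2\ln M+\frac43\ln_+\frac1{Mp_i}.$$
By Lemma 2, the last sum in (6) has expectation at most $3M(1+a^2\ln M)$.

**Step 4: Summing.** By Lemma 2, (5) and $\mu^2\le4a^2\le4b$,
$$\tfrac12\mathbb E\|\Delta\|_*^2\le\frac{\mathbb E\|h-Bp\|_*^2+B^2\,\mathbb E\|p-\tilde q\|_*^2}{\sigma^2}\le\frac{18B+166\,bB^2/M}{\sigma^2}.$$
Substitute into (6) and sum over $t$ in (3). ∎

### A.4 Completing the proof

Take $v=1.8\alpha$ and $a=\frac12\min(1,\alpha)$. For $d\ge d_0$ we have $\|\theta\|\le2\alpha\sqrt d$ with probability at least $3/4$. The algorithm therefore succeeds with probability at least $1/2$.

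A ball of radius $\alpha\sqrt d$ has volume at most $(2\pi e\alpha^2)^{d/2}$, and hence prior mass at most $(\sqrt e/1.8)^d$. A fixed list of $e^{d/100}$ points thus succeeds with probability at most $e^{-0.077d}$. Fano's inequality gives
$$I(\theta;\Pi)\ge0.038d-\ln2\ge d/30.$$
Lemma 1 with $s^2=v^2e^{-1/15}$ yields
$$I(\theta;\Pi\mid W)\ge\frac d2\ln\Big(1+(e^{1/15}-1)\frac{a^2}{v^2+a^2}\Big)\ge I_0:=\frac{c_0d}{\max(1,\alpha^2)}$$
for an absolute constant $c_0\in(0,1)$. It remains to show that
$$B\gtrsim\frac{I_0}{a\mu\sqrt{T\ln(ed/T)}}.\tag{7}$$

If $18B\mu^2\ge I_0/3$, then (7) follows from $\mu\le2a$. Assume otherwise, and put $u=I_0/(21T)$.

*Case $u<6$.* By (4) and $\mu\le2a$, we have $I_0\lesssim a^2B^2\mu^2$. Since $T\gtrsim I_0$, this implies (7).

*Case $u\ge6$.* Apply Lemma 3 with $M=u/(1+a^2\ln u)$, which lies in $[4,u]$. Its first two terms are each at most $I_0/3$, so the third is at least $I_0/3$. Since $\min(1,x)(1+x)\le2x$, we have $b/M\le2a^2(\ln u)/u$. Hence
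$$B^2\mu^2\gtrsim\frac{I_0^2}{Ta^2\ln u}.$$
As $u\le d/T$, this implies (7). ∎

## B Proof of Theorem 2

**Candidates.** Use $\sigma=\sqrt T/\mu$ and $m=\lceil d/T\rceil$. Work in a uniformly random orthonormal basis $e_1,\dots,e_d$, so that $\mathbb E\theta_i^2\le4\alpha^2$ and $\mathbb E\theta_i^4\le48\alpha^4$. Choose indices $i(t,j)\in\{2,\dots,d\}$ for $t\le T$ and $j\le m$, covering every such index. The candidates in iteration $t$ are
$$\frac jm\,e_1\pm\tau e_{i(t,j)},\qquad j=1,\dots,m.$$

As $\tau\to0$, a sample $x$ picks the $j$ for which $j/m$ is nearest to $x_1$, and then the sign of $x_{i(t,j)}$. The coordinate $x_1$ has bounded density and $\theta$ is bounded. So for small $\tau$, uniformly in $\theta$, all $BT$ votes follow this rule with probability $0.99$. We analyze the limiting rule.

**Estimator.** Set $\hat\theta_1=0$. For $i\ge2$, take one pair with $i(t,j)=i$ and let $Y^\pm$ be its noisy counts. Let $\Phi$ be the standard normal distribution function. Clip $Y^+/(Y^++Y^-)$ to $[\Phi(-100),\Phi(100)]$ and apply $\Phi^{-1}$ to obtain $\hat\theta_i$.

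**Error.** With probability at least $0.99$ we have $|\theta_1|\le100$. Fix such a basis. Each slab $j$ then has probability $\pi_j\ge c/m$. The coordinates of a sample are independent and the candidates are non-adaptive. Hence the errors
$$\eta^\pm=Y^\pm/B-\pi_j\Phi(\pm\theta_i)$$
have second moments at most $\pi_j/B+\sigma^2/B^2$.

Suppose that $|\theta_i|\le100$, and put $\eta=(|\eta^+|+|\eta^-|)/\pi_j$. If $\eta\le1/2$, the ratio is within $2\eta$ of $\Phi(\theta_i)$, and $\Phi^{-1}$ is Lipschitz on the clipping interval. Otherwise the error is at most $200$. In both cases $|\hat\theta_i-\theta_i|\lesssim\eta$, so
$$\mathbb E(\hat\theta_i-\theta_i)^2\lesssim\frac mB+\frac{m^2\sigma^2}{B^2}\lesssim\frac d{TB}+\frac{d^2}{T\mu^2B^2}.$$
Since $\mu\le\alpha$, the left side is at most $0.02\alpha^2$ when $C$ is large.

If $|\theta_i|>100$, the error is at most $2|\theta_i|$. Averaged over the basis, this contributes at most $4\,\mathbb E\theta_i^4/100^2\le0.02\alpha^2$.

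The expected squared error, restricted to the event $|\theta_1|\le100$, is thus at most $4\alpha^2+0.04\alpha^2d\le0.1\alpha^2d$. By Markov's inequality, the total failure probability is at most $0.12$. ∎

## C Proof of Theorem 3

Use $\sigma=\sqrt T/\mu\ge1$ and $H=C_1\sigma\sqrt\Lambda$ for a large constant $C_1$. Since $T\le d$, the hypothesis on $B$ gives $H\le B/8$ when $C$ is large. We first vote on the leaves of a tree of halfspace tests. Step 4 converts these votes to nearest-neighbor votes.

**Step 1: A random tree.** Let $\Psi:\mathbb R^d\to\mathbb R^k$ be a Johnson–Lindenstrauss map with $k=O(\ln n)$. With probability $0.99$, it preserves all distances among the data, $y$ and the origin up to a factor of 2.

Let $s=100r\sqrt k$, and let $S$ be the least of $s,2s,4s,\dots$ that exceeds $4D$. The root is the cube $[-3S/2,S/2)^k$, shifted by a uniform vector from $[0,S)^k$. It contains the projected data. Bisect along the coordinates in cyclic order until the cubes have diameter below $\zeta/2$. This gives a binary tree of depth $J=O(\Lambda^2)$ whose deepest nodes hold at most one point each.

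The grid of side $s$ separates $y$ from a data point within $r$ of it with probability at most $2r\sqrt k/s=1/50$. So with probability $0.96$, the side-$s$ cube containing $\Psi y$ holds at least $B/2$ such points. Let $\mathcal C$ be the set of all data points in this cube. It has diameter at most $\rho=200rk$. Fix $x^*\in\mathcal C$ within $r$ of $y$.

**Step 2: Forming groups.** Grow the tree from the root for $J\le T/2$ iterations, voting on the current leaves each time. Split a new node if its noisy count is at least $2H$. *Select* the side-$s$ cubes whose noisy count is at least $B/4$.

With probability $0.99$, the first $2nJ+2$ counts inspected have noise at most $H$ in absolute value. Every node split on such a count holds at least $H\ge1$ points, so no further counts are inspected. On this event:

- every leaf holds at most $3H$ points;
- at most $8n/B$ cubes are selected, including that of $\mathcal C$;
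- there are $O(nJ)$ leaves, of which at most $J|\mathcal C|/H+1$ lie below $\mathcal C$.

The algorithm stops if the bound on the total number of leaves or selected cubes fails.

**Step 3: Descending.** Process all selected cubes in parallel. Each keeps a center $z$, initially $0$, and a radius $R$, initially $D$. While $R\ge64\rho$, run one phase of $T_0$ iterations. There will be $O(\Lambda)$ phases, so we can take $T_0\gtrsim T/\Lambda$.

In each iteration of a phase, split every Step 2 leaf $P$ below the cube by a hyperplane through $z$. Its normal $g\sim\mathcal N(0,I_d)$ is fresh for each leaf and iteration. With $Y^\pm$ the noisy counts of the two sides, put
$$\hat v=\frac{\sqrt{\pi/2}}{T_0}\sum_{\rm iterations}\sum_Pg\,(Y^+-Y^-).$$
At the end of the phase, set $z\leftarrow z+\frac R2\,\hat v/\|\hat v\|$ and $R\leftarrow\frac34R$.

We show that the center of $\mathcal C$ maintains $\|x^*-z\|\le R$. If $\|x^*-z\|\le R/4$, any step of length $R/2$ preserves this invariant.

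Otherwise, let $e$ be the unit vector from $z$ toward $x^*$. For $x\in\mathcal C$, the unit vector $(x-z)/\|x-z\|$ is within $2\rho/\|x^*-z\|\le1/8$ of $e$. The mean of $\hat v$ is the sum of these unit vectors. Its terms are independent, so
$$\mathbb E\|\hat v-\mathbb E\hat v\|^2\le\frac{\pi d}{2T_0}\sum_P(|P|^2+2\sigma^2)\lesssim\frac d{T_0}\Big(H|\mathcal C|+\frac{\sigma^2J|\mathcal C|}H\Big)\lesssim\frac{\Lambda^3d\,|\mathcal C|}{\mu\sqrt T}.$$
By Chebyshev's inequality, $\|\hat v-\mathbb E\hat v\|\le|\mathcal C|/8$ except with probability $O(1/(C\Lambda))$. Over all phases this totals at most $0.05$.

When the bound holds, $\hat v/|\mathcal C|$ is within $1/4$ of $e$, so $\hat v/\|\hat v\|$ is within $1/2$ of $e$. The new distance is then at most
$$\big|\,\|x^*-z\|-R/2\,\big|+R/4\le3R/4.$$
At termination, $\|y-z\|\le r+64\rho=O(r\ln n)$.

**Step 4: Realizing the votes.** Write the test at node $w$ as the sign of an affine function $f_w$ on $\mathbb R^d$. Scale it so that $|f_w|\le1$ on the ball of radius $D$. For $0<\tau\le1/2$, give leaf $P$ the score
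$$F_P(x)=\sum_{w\text{ above }P}\pm\,\tau^{\operatorname{depth}(w)}f_w(x)=\langle a_P,x\rangle+b_P,$$
where each sign indicates the side containing $P$.

Suppose that $x\in P$ and that the path to another leaf $P'$ branches off at a node $w$ of depth $j$. The terms of $F_P(x)$ are nonnegative, so
$$F_P(x)-F_{P'}(x)\ge2\tau^j(|f_w(x)|-\tau).$$
If $w$ is a Step 3 split, there are no deeper terms and the difference equals $2\tau^j|f_w(x)|$.

Because the shift is uniform, a small enough data-independent $\tau$ ensures, with probability $0.99$, that $|f_w(x)|>\tau$ for every data point and every grid test. Each point then maximizes the score at its own leaf.

For a large $K$, use the candidates $\big(a_P,\sqrt{K-2b_P-\|a_P\|^2}\big)$. The squared distance from $(x,0)$ to this candidate is $\|x\|^2+K-2F_P(x)$. The nearest candidate is therefore the one with the highest score.

The failure probabilities sum to at most $0.12$. ∎

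## D Proof of Theorem 4

**Lower bound.** The propeller inequality (OpenAI, 2026) states that every finite measurable partition of $\mathbb R^d$ satisfies
$$\sum_i\Big\|\int_{A_i}x\,d\gamma(x)\Big\|^2\le\kappa:=\frac9{8\pi},$$
where $\gamma$ is the standard Gaussian measure. Applied to the cells $A_i-\theta$, it bounds the total degree-one Hermite weight of their indicators. The weight of degree $j$ enters $\operatorname{Var}_Gq_i$ with factor $a^{2j}$. Hence
$$\sum_i\operatorname{Var}_Gq_i\le\kappa a^2+a^4.$$

Fix $K>1$, and take $v=K\alpha$ and $a=\alpha/K$ in Appendix A. We may project $\hat\theta$ onto the parameter ball. Let $s^2$ be its Bayes risk per coordinate. Parameters outside the ball contribute $o(\alpha^2)$ to $s^2$, so it suffices to bound $s^2$ from below.

The Gaussian rate–distortion bound gives $I(\theta;\Pi)\ge\frac d2\ln(v^2/s^2)$. We have $d=B^2\mu^2\alpha^2$, and both $1/B$ and $\mu^2$ are $o(\alpha^2)$. Lemma 1 and (4) therefore give
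$$\ln\Big(1+\frac{\alpha^2}{K^2s^2}\Big)-\ln(1+K^{-4})\le\frac{18/B+24\mu^2+\kappa a^2+a^4}{\alpha^2}=\frac\kappa{K^2}+o(1).$$
Letting $d\to\infty$ and then $K\to\infty$ shows that the minimax risk is at least $(1/\kappa-o(1))\alpha^2$.

**Upper bound.** We treat a general number $m\ge2$ of candidates, with $T=d/(m-1)$ an integer and $\sigma=\sqrt T/\mu$. Split $\mathbb R^d$ into $T$ uniformly random orthogonal blocks of dimension $m-1$. Identify each block with $\mathbf 1^\perp\subset\mathbb R^m$.

Hold one election per block, among the projections of the $m$ standard basis vectors. Each sample then votes for its largest coordinate. Let $\gamma_m$ be the expected maximum of $m$ independent standard Gaussians.

The vector of vote probabilities is a function of the block's mean with bounded second derivatives, and it is uniform at $0$. Differentiating the Gaussian density shows that its Jacobian at $0$ has diagonal entries $\gamma_m/m$ and off-diagonal entries $-\gamma_m/(m(m-1))$. On $\mathbf 1^\perp$ this is multiplication by $\gamma_m/(m-1)$.

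Estimate the block's mean by $\frac{m-1}{\gamma_mB}$ times the projection of $Y$ onto $\mathbf 1^\perp$. If $\|\theta\|\le w\sqrt d$, each block has $\mathbb E\|\theta_{\rm block}\|^4=O_m(w^4)$. Adding the noise variance, the sampling variance and the squared bias gives
$$\frac{\mathbb E\|\hat\theta-\theta\|^2}d\le\frac{m-1}{\gamma_m^2}\cdot\frac d{B^2\mu^2}+O_m\Big(\frac1B+w^4\Big).\tag{8}$$
For $m=3$ we have $\gamma_3=3/(2\sqrt\pi)$, so the first term is $(8\pi/9)\alpha^2$. With $w=\alpha\ln d$, the remainder is $o(\alpha^2)$.

**The Gaussian mechanism.** Clip the samples to norm $R=(1+w+d^{-1/4})\sqrt d$. Add $\mathcal N(0,R^2\mu^{-2}I)$ to their sum and divide by $B$. The variance per coordinate is $(1+o(1))\alpha^2$.

The bias vanishes at $\theta=0$. On the parameter ball, its Jacobian has norm at most $\Pr[\|X_1\|>R]\le e^{-\sqrt d/2}$. The squared bias per coordinate is therefore $o(\alpha^2)$. ∎

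**The logarithm in Theorem 1.** Fix $d$ and a divisor $T$ of $d$. Apply (8) with $m=1+d/T$, $w=2\alpha$ and
$$B=\bigg\lceil\frac{Cd}{\alpha\mu\sqrt{T\ln(ed/T)}}\bigg\rceil.$$
Since $\gamma_m^2\gtrsim\ln(ed/T)$, the first term of (8) is at most $\alpha^2/6$. The remainder is $o(\alpha^2)$ as $\alpha\to0$ and $\mu/\alpha\to0$. By Markov's inequality, the estimator $\alpha$-locates the cluster. In this limit Theorem 1 is therefore tight up to an absolute constant.
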